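# A short proof of bootstrap validity for matched pairs with missingness in a single arm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paired data are often incomplete in one arm only. For this situation, Amro, Pauly and Ramosaj proposed three quadratic form tests and showed that a parametric bootstrap approximates their null distributions, whether or not the hypothesis is true. We give a short, self-contained proof of their theorem under the original assumptions. In distribution, both the centered sample and the bootstrap sample are i.i.d. samples from a fixed law, multiplied by a matrix that tends to the identity. One argument, based on the classical central limit theorem, therefore covers both samples and all three statistics. No Lindeberg condition and no separate analysis of the bootstrap covariance estimator is needed.

**Keywords:** Equivariance, Matched Pairs, Missing Values, Parametric Bootstrap, Quadratic Forms

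## 1 Introduction

When subjects are measured twice, the second measurement is frequently unavailable for some of them. Patients may leave a trial after baseline, or tumor tissue may be collected without matching normal tissue. To compare the two means without discarding such subjects, Amro, Pauly and Ramosaj [1] introduced a Wald-type, an ANOVA-type and a modified ANOVA-type statistic. They took critical values from a parametric bootstrap of the kind used in heteroscedastic MANOVA [2, 3]. Their main result, Theorem 4.1 of [1], justifies this for any distribution with a positive definite covariance matrix. The method has since been extended to functional data [4].

The proof in [1] treats the two samples separately. It first derives the null limit of each statistic. It then verifies the conditions of the multivariate Lindeberg–Feller theorem given the data, and repeats the three derivations for the bootstrap sample.

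Our aim is to replace both parts by one. Given the data, the bootstrap observations have the law of $\hat\Gamma_n^{1/2}\Gamma^{-1/2}Y_j$, where $\Gamma$ is the true covariance matrix, $\hat\Gamma_n$ is its estimate, and the $Y_j$ are i.i.d. $N_2(0,\Gamma)$. The matrix in front tends to the identity, and it factors out of sample means and sample covariance matrices. Deleting second components does not commute with this matrix. We therefore keep the unobserved components in the notation and let the statistics ignore them.

Sections 2 and 3 introduce the model, the statistics and the one limit result that we need. Section 4 states the bootstrap theorem. Section 5 compares the argument with earlier ones and credits its ingredients, and Section 6 concludes. Both proofs are given in full in the supplement.

## 2 Statistical Model and Hypotheses

Let $X_j=[X_{1j},X_{2j}]^\top$, $j=1,2,\dots$, be i.i.d. with mean $\mu=[\mu_1,\mu_2]^\top$ and covariance matrix $\Gamma>0$. No higher moments are assumed. The matrix $\Gamma$ is fixed throughout, and $P_\mu$ indicates the mean. The null hypothesis is $H_0:\{\mu_1=\mu_2\}$.

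Among $n=n_c+n_u$ subjects, $n_c$ are completely observed. For the other $n_u$, the second component is missing completely at random. As in [1], the counts are non-random and satisfy the following condition.

**Assumption 1.** As $n\to\infty$, we have $n_c/n\to\kappa_1\in(0,1)$, and hence $n_u/n\to\kappa_2=1-\kappa_1$.

Missingness is independent of the values, so we may let $X_1,\dots,X_{n_c}$ be the complete pairs. For each $n$, this leaves the joint law of the statistics below unchanged. It thus affects neither convergence in distribution nor convergence in probability to a constant. We write $\mathbf X$ for the observed data.

Let $\bar X^{(c)},\bar X^{(i)}\in\mathbb R^2$ be the means of $X_1,\dots,X_{n_c}$ and of $X_{n_c+1},\dots,X_n$, *including the unobserved components*. Likewise, let $\bar X_m$ and $S_m$ be the sample mean and sample covariance matrix of the full vectors $X_1,\dots,X_m$. By the strong law of large numbers,

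$$
S_m=\frac{m}{m-1}\Big(\frac1m\sum_{j=1}^m X_jX_j^\top-\bar X_m\bar X_m^\top\Big)\longrightarrow\Gamma\quad\text{almost surely.}\tag{1}
$$

The estimators of [1] are the pooled variance of the first arm, the variance of the second arm, and the correlation of the complete pairs:

$$
\hat\sigma_1^2=(S_n)_{11},\qquad \hat\sigma_2^2=(S_{n_c})_{22},\qquad 
\hat\rho=\frac{(S_{n_c})_{12}}{\sqrt{(S_{n_c})_{11}(S_{n_c})_{22}}}.\tag{2}
$$

They involve observed values only. Here and below, a fraction with denominator zero is set to zero. The estimators are collected in the positive semidefinite matrices

$$
\hat\Gamma_n=\begin{bmatrix}\hat\sigma_1^2&\hat\rho\hat\sigma_1\hat\sigma_2\\ \hat\rho\hat\sigma_1\hat\sigma_2&\hat\sigma_2^2\end{bmatrix},
\qquad
\hat\Sigma_n=\begin{bmatrix}\frac{n}{n_c}\hat\Gamma_n&0\\0&\frac{n}{n_u}\hat\sigma_1^2\end{bmatrix}\in\mathbb R^{3\times3}.\tag{3}
$$

## 3 Statistics and Asymptotics

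Two estimators of $\mu_1-\mu_2$, scaled by $\sqrt n$, form the vector

$$
d_n=\sqrt n\,A\,[\bar X^{(c)}_1,\bar X^{(c)}_2,\bar X^{(i)}_1]^\top,\qquad 
A=\begin{bmatrix}1&-1&0\\0&-1&1\end{bmatrix}.
$$

Under $H_0$, this is the vector $AZ_n$ of [1]. Each of the three statistics has the form

$$
T=T(X_1,\dots,X_n)=d_n^\top\,Q(A\hat\Sigma_nA^\top)\,d_n.\tag{4}
$$

With $^+$ denoting the Moore–Penrose inverse, the Wald-type statistic $T_W$, the ANOVA-type statistic $T_A$ and the modified ANOVA-type statistic $T_M$ correspond to

$$
Q_W(B)=B^+,\qquad Q_A(B)=I_2/\operatorname{tr}B,\qquad Q_M(B)=\operatorname{diag}(B_{11}^+,B_{22}^+).
$$

We use only one property of these Borel maps:

$$
\text{if } B>0,\text{ then } Q\text{ is continuous at }B\text{ and }Q(B)>0.\tag{5}
$$

It holds because, near a positive definite matrix, all inverses involved are ordinary inverses and all diagonal entries are positive. This is true whether $B_{ii}^+$ is read as $(B_{ii})^+$ or as $(B^+)_{ii}$.

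Fix one of the three choices of $Q$, and set

$$
\Sigma=\begin{bmatrix}\Gamma/\kappa_1&0\\0&\Gamma_{11}/\kappa_2\end{bmatrix},\qquad V=A\Sigma A^\top .
$$

Since $\Sigma>0$ and $A$ has rank two, $V>0$. Let $F$ be the distribution function of $G^\top Q(V)G$, where $G\sim N_2(0,V)$.

**Proposition 3.1.** *Let $Y_1,Y_2,\dots$ be i.i.d. with mean zero and covariance matrix $\Gamma$, and let $M_n\to I_2$ be non-random $2\times2$ matrices. Under Assumption 1, $F$ is continuous and*

$$
\sup_{x\in\mathbb R}\big|P\big(T(M_nY_1,\dots,M_nY_n)\le x\big)-F(x)\big|\longrightarrow0 .
$$

## 4 Parametric Bootstrapping

Given the data, the procedure of [1] draws $X_1^*,\dots,X_n^*$ independently from $N_2(0,\hat\Gamma_n)$. It then deletes $n_u$ randomly chosen second components and recomputes the statistic, including the estimators (2) and (3). As in Section 2, the position of the deleted components does not affect the law of the result. We may therefore write

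$$
T^*=T(X_1^*,\dots,X_n^*).
$$

Applying Proposition 3.1 to each of the two samples yields the main theorem of [1].

**Theorem 4.1** (Amro, Pauly and Ramosaj). *Let Assumption 1 hold and let $T$ be any of $T_W,T_A,T_M$. For all $\mu\in\mathbb R^2$ and $\mu_0\in H_0$,*

$$
\sup_{x\in\mathbb R}\big|P_\mu(T^*\le x\mid\mathbf X)-P_{\mu_0}(T\le x)\big|\xrightarrow{\ p\ }0 .
$$

*Both distribution functions converge uniformly to $F$, the conditional one in probability.*

The level of the tests follows as usual. Since $G$ has a positive density, $F$ is strictly increasing on $[0,\infty)$. For $\alpha\in(0,1)$, the conditional $(1-\alpha)$-quantile $c^*$ of $T^*$ thus tends in probability to $F^{-1}(1-\alpha)$. Slutsky's lemma and the continuity of $F$ give $P_{\mu_0}(T>c^*)\to\alpha$.

## 5 Comparison with existing proofs

The available routes to results of this type can be grouped as follows.

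(a) *Triangular arrays.* The supplement to the arXiv version of [1] checks the Lindeberg condition for the complete bootstrap pairs by the Cauchy–Schwarz inequality, and argues similarly for the incomplete part. It then returns to the proofs of its three null limit theorems. That last step also requires conditional consistency of the recomputed matrix $\hat\Sigma_n^*$, which is left implicit. In related designs, the Lindeberg–Feller theorem is used in [5], and bootstrap variances are treated through conditional moments up to order four in [6].

(b) *Exact normality.* One can shorten (a) by noting that the bootstrap means are conditionally Gaussian. This removes the Lindeberg condition. The null limit and the conditional consistency of $\hat\Sigma_n^*$ still need their own arguments.

(c) *General theory.* Beran [7] reduces bootstrap consistency to convergence along deterministic parameter sequences. Bücher and Kojadinovic [8] reduce it to joint convergence of the statistic with two bootstrap replicates. In both cases, that convergence remains to be proved. The functional version in [4] uses empirical process theory and unpooled variance estimators.

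In the present proof, the null limit, the limit of the bootstrap means and the consistency of the bootstrap covariance estimator all come from the single display (6) below. The bootstrap adds only the factor $M_n$ to an argument that the null distribution requires anyway. No result from [1] or from (a)–(c) is used.

The ingredients themselves are known. Fixing the data and following a deterministic parameter sequence is Beran's idea [7]. Writing Gaussian bootstrap variables as an estimated matrix factor times fixed normal vectors is standard, and appears for heteroscedastic MANOVA in Krishnamoorthy and Lu [2]. The common form (4) of the three statistics is used in [4]. Our contribution is to combine these devices with the representation (2) through full sample covariance matrices, so that one statement serves both samples.

## 6 Discussion and outlook

The argument also recovers the null limits in Theorems 3.1–3.3 of [1], although it never needs their explicit form. Diagonalizing $V^{1/2}Q(V)V^{1/2}$ shows that $F$ is the distribution function of a weighted sum of two independent $\chi_1^2$ variables. The weights are the eigenvalues of $Q(V)V$, and for $T_W$ both equal one.

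Moreover, normality of the bootstrap sample is inessential. Let $\xi_j$ be i.i.d., independent of the data, from any fixed law with mean zero and covariance matrix $I_2$. Taking $Y_j=\Gamma^{1/2}\xi_j$ in the proof shows that Theorem 4.1 also holds for $X_j^*=\hat\Gamma_n^{1/2}\xi_j$. Whether skewed $\xi_j$ improve the small sample behavior for skewed data is a question for future simulations.

## Supplementary Material: Proofs

Besides the strong law and the central limit theorem for i.i.d. vectors, we use two textbook facts about weak convergence.

* **Continuous mapping, in Slutsky's form** [9, Theorems 2.3 and 2.7]. If $U_n\xrightarrow{d}U$, if $C_n\xrightarrow{p}c$ for a constant $c$, and if the Borel map $h$ is continuous at $(u,c)$ for every $u$, then $h(U_n,C_n)\xrightarrow{d}h(U,c)$.
* **Pólya's theorem** [9, Lemma 2.11]. Distribution functions that converge weakly to a continuous distribution function converge uniformly.

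*Proof of Proposition 3.1:*

Compute $u_n=\sqrt n\,\bar Y^{(c)}$, $v_n=\sqrt n\,\bar Y^{(i)}$, $S_{n_c}$ and $S_n$ from $Y_1,\dots,Y_n$. The two means are independent. By the central limit theorem and Assumption 1, $(u_n,v_n)\xrightarrow{d}(u,v)$ with independent $u\sim N_2(0,\Gamma/\kappa_1)$ and $v\sim N_2(0,\Gamma/\kappa_2)$. By (1) and $M_n\to I_2$, the same four quantities for the sample $M_nY_1,\dots,M_nY_n$ satisfy

$$
\big(M_nu_n,\ M_nv_n,\ M_nS_{n_c}M_n^\top,\ M_nS_nM_n^\top\big)\xrightarrow{\ d\ }(u,v,\Gamma,\Gamma).\tag{6}
$$

By (2)–(4), the statistic is a fixed Borel function of these four quantities and of $n_c/n$. At every point of the form $(u,v,\Gamma,\Gamma,\kappa_1)$, the denominators in (2) and (3) are positive and the argument of $Q$ equals $V>0$. By (5), the function is continuous there. Hence

$$
T(M_nY_1,\dots,M_nY_n)\xrightarrow{\ d\ }G^\top Q(V)G,\qquad G=A[u_1,u_2,v_1]^\top\sim N_2(0,V),
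$$

where the subscripts on $u$ and $v$ denote coordinates. As $Q(V)>0$, each set $\{z:z^\top Q(V)z=x\}$ is an ellipse, a point or empty, and $G$ falls in it with probability zero. Thus $F$ is continuous, and Pólya's theorem completes the proof. ∎

*Proof of Theorem 4.1:*

The two components of $\mu_0$ are equal, so subtracting $\mu_0$ from every $X_j$ changes neither $d_n$ nor $\hat\Sigma_n$. Proposition 3.1 with $Y_j=X_j-\mu_0$ and $M_n=I_2$ gives

$$
\sup_x|P_{\mu_0}(T\le x)-F(x)|\to0.\tag{7}
$$

Under any $\mu$, (1)–(3) give $\hat\Gamma_n\to\Gamma$ almost surely. Fix a realization for which this holds. The matrices $M_n=\hat\Gamma_n^{1/2}\Gamma^{-1/2}$ are then non-random, and they tend to $I_2$ by continuity of the positive semidefinite square root. If the $Y_j$ are i.i.d. $N_2(0,\Gamma)$, then $M_nY_1,\dots,M_nY_n$ are i.i.d. $N_2(0,\hat\Gamma_n)$, which is the conditional law of the bootstrap sample. Proposition 3.1 gives

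$$
\sup_x|P_\mu(T^*\le x\mid\mathbf X)-F(x)|\to0.\tag{8}
$$

Thus (8) holds almost surely, and so in probability. The theorem follows from (7), (8) and the triangle inequality. ∎
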